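# Losses from Flows: Elicitability of Vector-Valued Statistics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic is *elicitable* if it is the unique minimizer of an expected loss, which makes it a valid target for empirical risk minimization. Simple tests are known for real-valued and for finite-valued statistics. Characterizing the elicitable *vector-valued* statistics has remained open. We first give an exact criterion for all continuous statistics on a finite outcome space, in terms of flows of probability between reports. Our main result is that no criterion can be effective. Elicitability is undecidable for twice differentiable statistics with 9 coordinates and 14 outcomes, defined by piecewise polynomial estimating equations and promised to be elicitable near every distribution. Elicitation complexity is uncomputable for the same statistics. The proof reduces the solvability of an undiscounted Bellman equation to the existence of a loss, and it assumes no regularity of that loss.

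## 1 Introduction

Many learning procedures choose a loss and minimize its average over data. Squared loss recovers a mean and pinball loss recovers a quantile, whereas no loss recovers a variance on its own. The theory of *property elicitation* asks which statistics can be recovered in this way. In two cases the answer is a finite test. A continuous, nowhere locally constant, real-valued statistic is elicitable exactly when its level sets are convex (Lambert et al., 2008; Steinwart et al., 2014). A finite-valued statistic is elicitable exactly when its level sets form a power diagram (Lambert and Shoham, 2009), which a linear program can check (Borgwardt and Frongillo, 2019).

Most statistics of interest have several real coordinates, and there the picture is much less clear. Convex level sets no longer suffice (Frongillo and Kash, 2015). Differentiating the optimality condition yields further necessary conditions (Osband, 1985; Fissler and Ziegel, 2016), which have resolved individual examples. In a COLT open problem, Frongillo, Kash and Becker (2016) asked which statistics are elicitable and how many parameters a loss needs in order to recover a given statistic. Frongillo and Kash (2021) record that the vector-valued characterization remains open outside special cases.

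In this work, we show that neither question has an effective answer. We begin by treating the loss as the unknown of an infinite linear program. Its dual gives a criterion for elicitability that involves only finite collections of misreports. We then show that this criterion cannot be reduced to any finite test. From an arbitrary computing machine we build a smooth statistic that is elicitable if and only if the machine runs forever. Any loss for this statistic yields a value function for a deterministic process that simulates the machine. A halting computation creates a cycle with positive reward, along which no value function can telescope to zero. The statistics we build are always elicitable near each distribution, so local conditions of any order also fail to characterize elicitability.

## 2 Background

Let $\mathcal O$ be a finite set of outcomes and $\Delta$ the simplex of distributions on it. A *statistic* is a map $\Gamma:\Delta\to\mathbb R^k$. A *loss* assigns a real number $\ell(\theta,o)$ to each report $\theta$ and outcome $o$, and we write $\ell(\theta,p)=\mathbb E_{o\sim p}[\ell(\theta,o)]$. The loss *elicits* $\Gamma$ on $P\subseteq\Delta$ if
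$$
\ell(\Gamma(p),p)<\ell(\theta,p)\qquad\text{for all }p\in P\text{ and }\theta\in\Gamma(P)\setminus\{\Gamma(p)\}. \tag{1}
$$
By default $P=\Delta$. No continuity or convexity is required of $\ell$.

A statistic with $k$ coordinates is *identifiable* if it is defined by $k$ estimating equations. That is, there is a function $V(\theta,o)\in\mathbb R^k$ such that, for $\theta\in\Gamma(\Delta)$, we have $\Gamma(p)=\theta$ exactly when $\mathbb E_{o\sim p}[V(\theta,o)]=0$. The *elicitation complexity* $\operatorname{elic}(\Gamma)$ is the least $j$ such that $\Gamma$ is a function of an elicitable, identifiable statistic with $j$ coordinates (Frongillo and Kash, 2021).

A function is *piecewise polynomial* if it agrees with a rational polynomial on each of finitely many pieces defined by rational polynomial inequalities. Such functions have finite descriptions and are closed under composition. Upper bounds for them and their derivatives on a box are computable. We also use the theorem of Tarski (1951) that the truth of first-order sentences about the ordered field $\mathbb R$ is decidable.

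## 3 Elicitability via Flow Duality

The inequalities (1) are linear in $\ell$, so it is natural to attach a multiplier to each. A *deviation* is a finitely supported nonnegative measure $\lambda$ on $\Delta\times\Gamma(\Delta)$. It describes a mass $\lambda(p,\theta)$ of forecasters who believe $p$ but report $\theta$. Their misreports change the joint law of report and outcome by the net flow
$$
R_\lambda(\theta,o)=\sum_{p,\theta'}\lambda(p,\theta')\,p(o)\,\big(\mathbf 1\{\theta'=\theta\}-\mathbf 1\{\Gamma(p)=\theta\}\big).
$$
Every loss sees a deviation only through this flow:
$$
\sum_{p,\theta}\lambda(p,\theta)\big[\ell(\theta,p)-\ell(\Gamma(p),p)\big]=\sum_{\theta,o}R_\lambda(\theta,o)\,\ell(\theta,o). \tag{2}
$$
Thus misreports that nearly cancel are an obstruction to elicitation. They are the only obstruction.

**Theorem 1 (Flow criterion).** *Let $\Gamma$ be continuous and let $w:\Gamma(\Delta)\to(0,\infty)$. Some loss with $|\ell(\theta,o)|\le w(\theta)$ elicits $\Gamma$ if and only if, for every $\varepsilon>0$, there is $c_\varepsilon>0$ such that all deviations satisfy*
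$$
\sum_{\theta,o}w(\theta)\,|R_\lambda(\theta,o)|\ \ge\ c_\varepsilon\,\lambda\{(p,\theta):|\theta-\Gamma(p)|\ge\varepsilon\}. \tag{3}
$$

All proofs are in Appendix A.

**Remark (choice of $w$).** The choice $w\equiv1$ characterizes elicitability by bounded losses. Every loss has some envelope $w$, so $\Gamma$ is elicitable exactly when the criterion holds for some $w$.

**Remark (size of deviations).** In mechanism design, the analogous criterion ranges over all cycles of misreports (Rochet, 1987). On convex domains it reduces to short or local cycles (Saks and Yu, 2005; Archer and Kleinberg, 2014). The next section shows that no such reduction exists for elicitation.

## 4 A Dynamical View of Elicitability

### 4.1 From Losses to Transport Equations

We work with small nonlinear perturbations of a vector of means. Let $D=\prod_{j=1}^9[-\rho_j,\rho_j]$ with all $\rho_j\ge1$, and put $\Theta=26D$. Take the simplex
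$$
\Big\{v\in\mathbb R^{13}:\ v_j\ge-1\text{ for all }j,\ \textstyle\sum_jv_j\le13\Big\},
$$
and scale its first nine coordinates by $\rho_1,\dots,\rho_9$ and its last four by $\delta>0$. The 14 vertices of the scaled simplex are our outcomes. Identifying a distribution with its mean $(a,z)\in\mathbb R^9\times\mathbb R^4$, we have
$$
D\times[-\delta,\delta]^4\ \subseteq\ \Delta\ \subseteq\ 25D\times[-25\delta,25\delta]^4 .
$$
Given $C^2$ maps $F_1,\dots,F_4:\mathbb R^9\to\mathbb R^9$, let $\Gamma(a,z)$ be the solution $\theta\in\Theta$ of
$$
\theta+\sum_{i=1}^4z_iF_i(\theta)-a=0. \tag{4}
$$

**Assumption 1 (Small coupling).** $25\delta\sum_i\sup_\Theta|F_i|<1$, and $\Lambda:=25\delta\sum_i\operatorname{Lip}_\Theta(F_i)<1$.

Under this assumption, $\theta\mapsto a-\sum_iz_iF_i(\theta)$ is a contraction of $\Theta$ into its interior. Hence $\Gamma$ is well defined, and it is $C^2$ by the implicit function theorem. It is identifiable because (4) is affine in $(a,z)$.

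Borrowing a term from conservation laws, we call a strictly convex function $g$ an *entropy* if there are locally Lipschitz functions $\eta_i$ with
$$
\nabla\eta_i=(DF_i)^\top\nabla g\quad\text{almost everywhere},\qquad i=1,\dots,4. \tag{5}
$$

**Lemma 2 (Losses and entropies).** *Suppose Assumption 1 holds.*

*(a) Let $\Theta'\subseteq\Theta$ be convex. Suppose $g\in C^2$ and $\eta_i\in C^1$ satisfy (5) everywhere on $\Theta'$, and that $\alpha_-I\preceq\nabla^2g\preceq\alpha_+I$ there, where $\alpha_->0$ and $\Lambda<\alpha_-/\alpha_+$. Then a $C^1$ loss elicits $\Gamma$ on $\Gamma^{-1}(\Theta')$.*

*(b) If any loss elicits $\Gamma$ on the interior of $\Delta$, there is an entropy on the interior of $D$.*

We will take $F_i=c_i\circ\varphi_i$, where $\varphi_i$ is a scalar function and $c_i$ is a curve. Condition (5) then says that
$$
c_i'(\varphi_i)\cdot\nabla g=h_i(\varphi_i) \tag{6}
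$$
for some function $h_i$ of one variable. This is a transport equation. It prescribes how $g$ changes along the vector field $c_i'(\varphi_i)$, and it imposes nothing where that field vanishes.

### 4.2 From Transport Equations to a Bellman Equation

Several transport equations can be joined into a loop. We arrange that one trip around the loop applies a prescribed map $T$ to six of the report coordinates and collects a prescribed reward $r\ge0$. A loss can then be built from a solution of the undiscounted Bellman equation
$$
U(Ty)-U(y)=r(y),\qquad y\in\mathbb R^6. \tag{7}
$$
Conversely, every loss produces a function whose Bellman residual has the sign of $r$. Such a residual telescopes to zero under any stationary distribution (see, e.g., Nachum et al., 2019, Appendix A.1), and in particular along any periodic orbit.

A *shear* of $\mathbb R^6$ is a map $y\mapsto y+\tilde\sigma(y)e_j$, where $\tilde\sigma$ is $C^3$, piecewise polynomial and independent of $y_j$.

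**Proposition 3 (Embedding a Bellman equation).** *Suppose we are given shears $S_1,\dots,S_L$ with composition $T=S_L\circ\dots\circ S_1$, a $C^3$ piecewise polynomial function $r\ge0$, a compact rational box $\mathcal B\subset\mathbb R^6$ and an integer $C_0$. One can compute a statistic $\Gamma$ of the form (4), with piecewise polynomial $F_i$ and satisfying Assumption 1, for which the following hold.*

*(i) $\Delta$ is the union of two relatively open sets, on each of which $\Gamma$ is elicitable.*

*(ii) If (7) has a $C^2$ solution whose partial derivatives of orders $0,1,2$ are bounded by $C_0(1+|y|^4)$, then a bounded $C^1$ loss elicits $\Gamma$.*

*(iii) If $T$ has a periodic orbit in $\mathcal B$ on which $r$ is not identically zero, then no loss elicits $\Gamma$, even on the interior of $\Delta$.*

### 4.3 Undecidability

It remains to make the alternative between (ii) and (iii) undecidable. We use deterministic two-stack machines started on empty stacks. They simulate Turing machines, so their halting problem is undecidable (Minsky, 1967).

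**Lemma 4 (Simulating a machine).** *From a two-stack machine $\mathcal M$ one can compute data $(S_1,\dots,S_L,r,\mathcal B,C_0)$ that satisfy the hypothesis of (ii) if $\mathcal M$ runs forever, and the hypothesis of (iii) if $\mathcal M$ halts.*

The difficulty is that an infinite computation in a bounded region uses arbitrarily fine scales, while (ii) needs control of two derivatives. We resolve it with a weight coordinate that expands whenever the memory grows. This damps the value function along an infinite run and still lets a finite run return exactly to its starting point.

**Theorem 5 (Undecidability).** *From a two-stack machine $\mathcal M$ one can compute piecewise polynomial estimating equations for a $C^2$ identifiable statistic $\Gamma_{\mathcal M}$ with 9 coordinates and 14 outcomes. This statistic is elicitable in a neighborhood of every distribution, and:*

- *if $\mathcal M$ runs forever, a bounded $C^1$ loss elicits $\Gamma_{\mathcal M}$, and $\operatorname{elic}(\Gamma_{\mathcal M})=9$;*
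- *if $\mathcal M$ halts, no loss elicits $\Gamma_{\mathcal M}$, and $\operatorname{elic}(\Gamma_{\mathcal M})\ge10$.*

*Consequently, elicitability is undecidable, elicitation complexity is uncomputable, and local elicitability does not imply elicitability.*

**Remark (no finite test).** By Tarski's theorem, no computable rule can assign to each of these statistics a first-order sentence about $\mathbb R$ that holds exactly when the statistic is elicitable. This excludes every characterization by polynomial conditions on a fixed number of distributions, level sets and derivatives. In particular, Theorem 1 with $w\equiv1$ becomes false if deviations are limited to any number of atoms computable from the description of $\Gamma$.

**Remark (conservation laws).** The proof of (iii) uses only the existence of an entropy. It therefore also shows that the existence of a strictly convex entropy on a given box is undecidable for systems $\partial_t\theta+\sum_{i=1}^4\partial_{x_i}F_i(\theta)=0$ of nine conservation laws.

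## 5 Related Work

The closest work is that of Frongillo and Kash (2015), who study vector-valued statistics directly and show that convex level sets are insufficient. Frongillo and Kash (2014) describe elicitable statistics through subgradients of convex functions. That description asks for an unknown convex function, and Theorem 5 shows that its existence cannot be decided. Osband (1985) and Fissler and Ziegel (2016) relate the gradient of a smooth loss to an identification function. Lemma 2 is a version of this principle for the family (4), with no smoothness assumed in part (b). Fissler and Hoga (2021) use integrability conditions to show that several identifiable risk measures are not elicitable. Our examples satisfy all such local conditions.

Elicitation complexity originates with Lambert et al. (2008), and Frongillo and Kash (2021) give tight bounds for Bayes risks. Recently, Jia (2026) showed that the $n$th central moment has complexity $n$, giving an unbounded gap between identification and elicitation. These results compute the complexity of particular families, whereas Theorem 5 rules out a general method.

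The duality behind Theorem 1 is familiar in contract theory, where incentives exist when deviations are statistically detectable (Rahman, 2012). What Theorem 1 adds is the uniform quantitative form needed for a continuum of reports.

Our reduction also uses several classical ideas. Entropies for conservation laws are due to Godunov (1961) and Friedrichs and Lax (1971). Agafonov and Ferapontov (1996) connect conservation laws to families of lines, of which the level sets of (4) are higher-dimensional analogues. Periodic orbits are the basic obstruction to (7) in the work of Livšic (1972). The encoding of stacks by affine maps follows Moore (1990), and the history stack follows Bennett (1973). Running a reversible machine forward and backward to obtain periodicity appears in Kari and Ollinger (2008). The new step is Proposition 3, which realizes such dynamics within the constraints on a loss.

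## 6 Conclusion

We have given an exact dual criterion for the elicitability of continuous vector-valued statistics and shown that it cannot be replaced by an effective or a local one. Our results concern exact elicitation, and we have not optimized the dimensions. Decidability remains open for statistics with two to eight coordinates, and for estimating equations that are polynomial rather than piecewise polynomial.

# Appendix

## A Proof Details

### A.1 Proof of Theorem 1

*Necessity.* Suppose $\ell$ elicits $\Gamma$, and let $\underline L(p)=\ell(\Gamma(p),p)$. As a minimum of affine functions, $\underline L$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Hence
$$
\operatorname{gap}(p,p')=2\underline L\big(\tfrac{p+p'}2\big)-\underline L(p)-\underline L(p')
$$
is continuous. It is positive when $\Gamma(p)\ne\Gamma(p')$, because the optimal report at the midpoint is strictly suboptimal at one of the endpoints. By compactness, it is at least some $c_\varepsilon>0$ whenever $|\Gamma(p)-\Gamma(p')|\ge\varepsilon$. For $\theta=\Gamma(p')$,
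$$
\ell(\theta,p)-\underline L(p)=2\ell\big(\theta,\tfrac{p+p'}2\big)-\underline L(p')-\underline L(p)\ge\operatorname{gap}(p,p').
$$
Substituting this into (2) and using $|\ell|\le w$ gives (3).

*Sufficiency.* Fix $\varepsilon$. For each pair $(p,\theta)$ consider the constraint
$$
\ell(\theta,p)-\ell(\Gamma(p),p)-c_\varepsilon\mathbf 1\{|\theta-\Gamma(p)|\ge\varepsilon\}\ge0 .
$$
Take finitely many pairs, and maximize their smallest left-hand side over $|\ell|\le w$. By the finite-dimensional minimax theorem and (2), the optimal value is the minimum, over probability measures $\lambda$ on these pairs, of the left side of (3) minus its right side. This is nonnegative, so every finite set of constraints is feasible.

The constraints are closed in the compact product space $\prod_{\theta,o}[-w(\theta),w(\theta)]$. Hence a single loss $\ell_\varepsilon$ satisfies all of them. The loss $\sum_{n\ge1}2^{-n}\ell_{1/n}$ is bounded by $w$ and elicits $\Gamma$. ∎

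### A.2 Proof of Lemma 2

*(a)* Define the loss, affine in $(a,z)$, by
$$
\ell(\theta;a,z)=-g(\theta)-\nabla g(\theta)\cdot(a-\theta)+\sum_iz_i\big(F_i(\theta)\cdot\nabla g(\theta)-\eta_i(\theta)\big).
$$
By (5), its gradient in $\theta$ is $\nabla^2g(\theta)\big(\theta+\sum_iz_iF_i(\theta)-a\big)$. Let $\theta^*=\Gamma(a,z)$ and $\theta^*+v$ lie in $\Theta'$, with $v\neq0$. Using (4) at $\theta^*$, for $0<s\le1$ we get
$$
\frac{d}{ds}\ell(\theta^*+sv;a,z)\ \ge\ s|v|^2(\alpha_--\alpha_+\Lambda)>0 .
$$
So $\theta^*$ is the unique minimizer in $\Theta'$.

*(b)* Every $\theta\in\operatorname{int}D$ is a report, since $\Gamma(\theta,0)=\theta$. The expected loss is affine in $(a,z)$, so we may write it as
$$
\ell(\theta;a,z)=-g(\theta)-\xi(\theta)\cdot(a-\theta)+\sum_iz_i\psi_i(\theta).
$$
Optimality at $(\theta,0)$ says that
$$
\operatorname{Br}(\theta,\theta'):=g(\theta)-g(\theta')-\xi(\theta')\cdot(\theta-\theta')>0\qquad(\theta'\ne\theta).
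$$
Thus $g$ is strictly convex and $\xi(\theta)\in\partial g(\theta)$. In particular, $\xi$ is locally bounded, and it is continuous at every point where $g$ is differentiable. Also,
$$
\operatorname{Br}(\theta,\theta')\le\operatorname{Br}(\theta,\theta')+\operatorname{Br}(\theta',\theta)\le|\xi(\theta')-\xi(\theta)|\,|\theta'-\theta| .
$$

Let $\theta$ range over a compact subset of $\operatorname{int}D$. For some $\delta'>0$, the points $(\theta\pm\delta'F_i(\theta),\pm\delta'e_i)$ are interior to $\Delta$, and $\Gamma=\theta$ at both. Optimality at these two points gives
$$
\big|\psi_i(\theta')-\psi_i(\theta)-F_i(\theta)\cdot(\xi(\theta')-\xi(\theta))\big|\le\operatorname{Br}(\theta,\theta')/\delta'.
$$
With $\eta_i=F_i\cdot\xi-\psi_i$, it follows that
$$
\big|\eta_i(\theta')-\eta_i(\theta)-(F_i(\theta')-F_i(\theta))\cdot\xi(\theta')\big|\le|\xi(\theta')-\xi(\theta)|\,|\theta'-\theta|/\delta'.
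$$
Hence $\eta_i$ is locally Lipschitz. Moreover, (5) holds wherever $g$ is differentiable, which is almost everywhere. ∎

**From (5) to (6) and back.** Let $F=c\circ\varphi$, so that $(DF)^\top\nabla g=(c'(\varphi)\cdot\nabla g)\nabla\varphi$. If (6) holds with $h$ continuous, then (5) holds with $\eta=H\circ\varphi$, where $H'=h$.

Conversely, suppose (5) holds, $\nabla\varphi$ never vanishes, and the level sets of $\varphi$ are connected. Choose local $C^1$ coordinates whose first entry is $\varphi$. The other partial derivatives of the Lipschitz function $\eta$ vanish almost everywhere, so $\eta$ is locally a function of $\varphi$. By connectedness, $\eta=H\circ\varphi$ globally, with $H$ locally Lipschitz. Preimages of null sets under $\varphi$ are null, so (6) holds almost everywhere with $h=H'$.

### A.3 Proof of Proposition 3

Write $\theta=(t,x,\omega,y)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^6$. The main vector field will move upward in $t$. It applies $T$ in the lane $x\ge1$ and the identity in the lane $x\le0$. Three other fields join the two lanes at the top and at the bottom. The coordinate $\omega$ scales the reward.

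**Step 1: Cutoffs and domain.** Let $\kappa(s)=35s^4-84s^5+70s^6-20s^7$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^3$, and $\kappa'>0$ on $(0,1)$. Put
$$
b_0(\tau)=\tfrac12\tau^2\kappa(\tau)\kappa(5-\tau).
$$
Then $0\le b_0<13$, the support of $b_0$ is $[0,5]$, and $b_0'(\tau)=\tau$ on $[1,4]$.

Give $D$ radius $8$ in $x$ and radius $1$ in $\omega$. In each $y$-coordinate use an integer radius $\rho$ such that $(-\rho+13,\rho-13)^6$ contains $\mathcal B$ and all the images $S_l\circ\dots\circ S_1(\mathcal B)$. For an integer $N$ to be chosen, set
$$
t_0=10(NL+1),\qquad t_1=t_0+110,
$$
and give $D$ radius $t_1+20$ in $t$. Only this last radius depends on $N$.

**Step 2: The main field.** Replace each shear $y\mapsto y+\tilde\sigma(y)e_j$ by $N$ consecutive copies of
$$
y\mapsto y+\sigma(x,y)e_j,\qquad\sigma(x,y)=\kappa(x)\tilde\sigma(y)/N .
$$
Since $\tilde\sigma$ does not depend on $y_j$, these $NL$ maps compose to $T$ when $x\ge1$. They compose to the identity when $x\le0$.

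Assign the $i$th map to the *stage* $t\in[10i,10i+10]$, with local time $\tau=t-10i$. On this stage let $b(t)=b_0(\tau)e_j$, and let $b=0$ outside $[10,t_0]$. For constants $K,\zeta>0$ to be chosen, define
$$
g_0=\tfrac K2(t^2+x^2)+\tfrac12\omega^2+\tfrac12|y-b(t)|^2,\qquad f=\kappa'(t-2)\,\kappa(x)\,r(y).
$$
On a stage, write $\kappa_1=\kappa(\tau-2)$ and $\kappa_2=\kappa(\tau-7)$, and set
$$
E=-\kappa_1\sigma\,(y_j-b_0(\tau))+\tfrac12\kappa_1^2\sigma^2+K\kappa_1\sigma,
$$
$$
g_*=g_0+(1-\kappa_2)E,\qquad\varphi=t+\kappa_1'\sigma-\kappa_2'E/K .
$$
Outside $[10,t_0]$, set $g_*=g_0$ and $\varphi=t+\zeta\omega f/K$. The corrections vanish near the ends of each stage, so $g_*$ is $C^3$ and $\varphi$ is $C^2$.

We choose the constants in the following order.

1. The Hessian form of $g_0$ in the variables $(t,y)$ is at least
$$
\tfrac12|dy|^2+\big(K-|b'|^2-|y-b|\,|b''|\big)\,dt^2 .
$$
Choose an integer $K\ge1$, independent of $N$, such that $\nabla^2g_0\succeq\frac12I$ on $\Theta$.

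2. On $\Theta$, the functions $\sigma$ and $E$ are $O(1/N)$ together with their first two derivatives, uniformly over stages. Choose $N$ such that, on every stage,
$$
\|\nabla^2(g_*-g_0)\|\le\tfrac18,\qquad|\varphi-t|\le\tfrac12,\qquad\partial_t\varphi\ge\tfrac12 .
$$

3. Take a rational $\zeta>0$ small enough that the last two bounds hold on all of $\Theta$. It will be reduced once more in Step 4.

Define $X=e_t+b'(\varphi)$, regarding $b'$ as a vector in the $y$-directions. Outside the stages, $X=e_t$ on $\Theta$. On a stage, within $\Theta$,
$$
X=e_t+\big(b_0'(\tau)+\kappa_1'\sigma\big)e_{y_j}. \tag{8}
$$
Indeed, $\varphi\ne t$ is possible there only for $\tau\in[2,3]$ or $\tau\in[7,8]$. In the first case $b_0'$ is evaluated inside $[1,4]$, where it is the identity. In the second case it is evaluated where it vanishes. In particular, $X$ does not depend on $\omega$.

The formula (8) generates an explicit flow $y\mapsto\Phi_{t,x}(y)$ on all of $\mathbb R^6$, starting from $t=0$. On each stage it preserves $y_j-b_0-\kappa_1\sigma$ and the other $y$-coordinates, so crossing the stage adds $\sigma$ to $y_j$. Both $\Phi$ and its inverse are $C^3$ and piecewise polynomial in $(t,x,y)$. For $t\ge t_0$,
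$$
\Phi_{t,x}=T\quad(x\ge1),\qquad\Phi_{t,x}=\mathrm{id}\quad(x\le0). \tag{9}
$$

We claim that on $\Theta$,
$$
X\cdot\nabla g_*+\zeta\omega f=K\varphi. \tag{10}
$$
This is immediate outside the stages. On a stage $f=0$, and there are two cases.

- For $\tau\le7$, the terms of $g_*$ that depend on $(t,y_j)$ are $\frac K2t^2+\frac12(y_j-b_0-\kappa_1\sigma)^2+K\kappa_1\sigma$. Their derivative along $X$ is $Kt+K\kappa_1'\sigma=K\varphi$.
- For $\tau\ge7$, we have $X=e_t$, $b=0$, and $E$ independent of $t$. The derivative is $Kt-\kappa_2'E=K\varphi$.

**Step 3: The statistic.** Put
$$
F_1=c_1\circ\varphi,\qquad c_1(s)=\int_0^s\kappa(t_1-s')\big(e_t+b'(s')\big)\,ds'.
$$
Then $c_1'(\varphi)=\kappa(t_1-\varphi)X$, which on $\Theta$ is nonzero exactly when $t<t_1$. For $i=2,3,4$, put $F_i(\theta)=(v_i\cdot\theta-s_i)_+^3\,v_i$, where
$$
v_2=e_t+\tfrac12e_x,\qquad v_3=e_t-\tfrac12e_x,\qquad v_4=-e_t+\tfrac12e_x,
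$$
$$
s_2=s_3=t_1+1,\qquad s_4=110 .
$$
Let $\mathcal H_i=\{\theta\in\Theta:v_i\cdot\theta>s_i\}$. Since $|x|\le208$ on $\Theta$,
$$
\mathcal H_2\cup\mathcal H_3\subset\{t>t_0\},\qquad\mathcal H_4\subset\{t<0\}. \tag{11}
$$
All four maps $F_i$ are $C^2$ and piecewise polynomial. A $C^2$ function $g$ satisfies the four equations (6), with continuous $h_i$, provided that
$$
X\cdot\nabla g=K\varphi\ \text{ on }\{t<t_1\},\qquad v_i\cdot\nabla g=K\,v_i\cdot\theta\ \text{ on }\mathcal H_i\quad(i=2,3,4). \tag{12}
$$

**Step 4: A value function gives a loss.** Let $U$ be as in (ii). For $t\le t_1$, define $u$ by
$$
u\big(t,x,\Phi_{t,x}(y)\big)=U(y)+\kappa(t-2)\,\kappa(x)\,r(y).
$$
Since $\Phi_{t,x}$ is the identity for $t\le10$, we have $X\cdot\nabla u=f$ on $\Theta\cap\{t\le t_1\}$, and $u=U(y)$ for $t\le2$.

For $t_0\le t\le t_1$, the function $u=\bar u(x,y)$ does not depend on $t$. By (9), it equals $U(y)$ for $x\le0$. By (9) and (7), it also equals $U(y)$ for $x\ge1$. Extend $u$ to $t\ge t_1$ as the $C^2$ function
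$$
u=U(y)+\kappa\big(1-4(t-t_1)\big)\big(\bar u(x,y)-U(y)\big).
$$
A point of $\mathcal H_2\cup\mathcal H_3$ with $0<x<1$ has $t>t_1+\frac12$. Together with (11), this shows that $u=U(y)$ on every $\mathcal H_i$.

Now let $g=g_*+\zeta\omega u$. It satisfies the first equation of (12) by (10). On each $\mathcal H_i$ it equals $\frac K2(t^2+x^2)$ plus a function of $(\omega,y)$, so it satisfies the other three.

The bound $C_0$ and the explicit formula for $\Phi^{-1}$ give a computable bound on the $C^2$ norm of $\omega u$ on $\Theta$, valid for every $U$ allowed in (ii). Computing this bound does not require knowing whether such a $U$ exists. Reduce $\zeta$ so that the bound guarantees $\|\nabla^2(\zeta\omega u)\|\le\frac18$. Require the same of $\zeta\omega\kappa(t-2)\kappa(x)r(y)$.

Then $\frac14I\preceq\nabla^2g\preceq\alpha_+I$ on $\Theta$, for a computable $\alpha_+\ge\sup_\Theta\|\nabla^2g_0\|+\frac14$. Finally, choose a rational $\delta$ that satisfies Assumption 1 and $\Lambda<1/(4\alpha_+)$. This completes the definition of $\Gamma$.

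Lemma 2(a) gives a $C^1$ loss on the compact set $\Theta$, which proves (ii).

For (i), use $g_*+\zeta\omega\kappa(t-2)\kappa(x)r(y)$ on $\Theta\cap\{t<10\}$, and use $g_*$ on $\Theta\cap\{t>3\}$. Each satisfies (12) and the same Hessian bounds on its own convex set. Lemma 2(a) applies to both, and the preimages of the two sets under $\Gamma$ form an open cover of $\Delta$.

**Step 5: A loss excludes rewarding cycles.** Suppose some loss elicits $\Gamma$ on the interior of $\Delta$. By Lemma 2(b), there is an entropy $g$ on $\operatorname{int}D$. All sets below are intersected with $\operatorname{int}D$.

We have $\partial_t\varphi>0$, and $\varphi=t$ near both ends of $D$. Each level set of $\varphi$ is therefore a graph over an open box, and is connected. The level sets of $v_i\cdot\theta$ are convex. By the last paragraph of A.2, there are functions $h,h_2,h_3,h_4$ such that, almost everywhere,
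$$
X\cdot\nabla g=h(\varphi)\ \text{ on }\{t<t_1\},\qquad v_i\cdot\nabla g=h_i(v_i\cdot\theta)\ \text{ on }\mathcal H_i .
$$

On $\{0<t<10\}$ we have $X=e_t$. By Fubini's theorem, there is a line in the $t$-direction on which $\partial_tg=h(\varphi)$ for almost every $t\in(0,10)$. Along that line $g$ is strictly convex and $t\mapsto\varphi$ is an increasing diffeomorphism of $(0,10)$. After a change on a null set, $h$ is therefore strictly increasing on $(0,10)$.

We eliminate the unknown functions by taking a difference in $\omega$. For $\omega<\frac12$, let
$$
W(\theta)=g(\theta+\tfrac12e_\omega)-g(\theta).
$$
This function is locally Lipschitz. Almost everywhere on the respective sets,
$$
X\cdot\nabla W=h\Big(\varphi+\frac{\zeta f}{2K}\Big)-h(\varphi),\qquad v_i\cdot\nabla W=0. \tag{13}
$$
Suppose the derivative of a locally Lipschitz function along a nonvanishing $C^1$ field is zero almost everywhere on an open set. By Fubini's theorem in flow coordinates and continuity, the function is constant along every integral curve in that set. This gives two facts.

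- **(A)** $W$ is constant along $X$ in $\{t<2\}$ and in $\{3<t<t_1\}$.
- **(B)** $W$ is constant along $v_i$ in $\mathcal H_i$.

Across the remaining interval, (13) gives, for almost every $(x,\omega,y)$,
$$
W|_{t=4}-W|_{t=1}=\int_1^4\Big[h\Big(\varphi+\frac{\zeta f}{2K}\Big)-h(\varphi)\Big]\,dt .
$$
Both arguments of $h$ are strictly increasing in $t$ and lie in $[1,4]$. On that interval $h$ is bounded and has countably many discontinuities. By dominated convergence, both sides are continuous in $(x,\omega,y)$, so the identity holds everywhere. Since $f\ge0$ and $h$ is strictly increasing, we obtain a third fact.

- **(C)** $W|_{t=4}\ge W|_{t=1}$, with strict inequality when $\kappa(x)r(y)>0$.

Fix $\omega=0$ and define $\widetilde U(y)=W(0,4,0,y)$. Starting from $y\in\mathcal B$, follow the loop below. Pairs denote $(t,x)$, and the choice of $\rho$ keeps the whole path inside $\operatorname{int}D$.

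1. Follow $X$ from $(0,4)$ to $(t_1-\frac12,4)$. By (9), this sends $y$ to $Ty$. By (A) and (C), $W$ does not decrease, and it increases if $r(y)>0$.
2. Follow $v_2$, inside $\mathcal H_2$, to $(t_1+\frac{11}2,7)$.
3. Move in $x$ to $(t_1+\frac{11}2,-7)$. This segment lies in $\mathcal H_2\cap\mathcal H_3$, where $W$ is constant along $e_x=v_2-v_3$.
4. Follow $-v_3$, inside $\mathcal H_3$, to $(t_1-\frac12,-4)$.
5. Follow $-X$ to $(-120,-4)$. By (9), the $y$-coordinate is again $Ty$ at the end.
6. Move in $x$ to $(-120,4)$. This segment lies in $\mathcal H_4$, where $W$ is constant along $e_x=2(v_4+X)$.
7. Follow $X=e_t$ to $(0,4)$.

By (A) and (B), $W$ is unchanged on legs 2–7. Hence, for all $y\in\mathcal B$,
$$
\widetilde U(Ty)-\widetilde U(y)\ge0,\qquad\text{with strict inequality if }r(y)>0 .
$$
Sum these differences over the periodic orbit in (iii). The sum telescopes to zero and is also strictly positive. This contradiction proves (iii). ∎

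### A.4 Proof of Lemma 4

**A reversible machine.** Describe $\mathcal M$ by finitely many rules. A rule specifies a source state, a target state and one action on one stack: push a given symbol, pop a given symbol, or check that the stack is empty. At most one rule applies in each configuration, and $\mathcal M$ halts when none does. Let $J$ bound the numbers of states, symbols and rules, and number the symbols and the rules from $1$.

Add a third, initially empty stack, onto which every rule pushes its own number. The step map is now injective, because the top of this stack names the rule to undo.

Next, add a direction bit to the state. In forward mode, apply the applicable rule. In backward mode, undo the named rule if the current configuration is a possible result of it. In either mode, flip the bit if the requested step is impossible. This defines a bijection on configurations. Each of its steps is one of finitely many *moves*, each with a fixed change of state and fixed stack operations.

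Call the state, together with the top symbol or emptiness of each stack, the *view* of a configuration. The view determines which rule can be applied and which can be undone. It therefore determines both the move that leaves the configuration and the move that enters it.

Let $\mathsf c_0,\mathsf c_1,\dots$ be the orbit of the initial configuration in forward mode, and let $l_n$ be the total stack length of $\mathsf c_n$. If $\mathcal M$ halts, the orbit retraces its steps, flips at the empty history stack, and returns to $\mathsf c_0$. If $\mathcal M$ runs forever, then $l_n\ge n$.

**Encoding by boxes.** Put $B=2J+1$ and
$$
I_\varnothing=[0,1/B],\qquad\pi_j(s)=(s+2j)/B\quad(1\le j\le J).
$$
Encode the stack $j_1\cdots j_l$, listed from the top, by the interval $\pi_{j_1}\circ\dots\circ\pi_{j_l}(I_\varnothing)$. Pushing $j$ applies $\pi_j$, and popping $j$ applies $\pi_j^{-1}$. The intervals $I_\varnothing,\pi_1([0,1]),\dots,\pi_J([0,1])$ are disjoint closed subsets of $[0,1]$.

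Number the extended states within $\{0,\dots,2J-1\}$. A configuration $\mathsf c$ with stack intervals $I_1,I_2,I_3$ and state $q$ is encoded by
$$
Z_{\mathsf c}=I_1\times I_2\times I_3\times[q,q+\tfrac12]\times\mathbb R\times[0,\tfrac12].
$$
Here $y_5$ is the weight coordinate and $y_6$ is a scratch register.

Number the moves by positive integers $\mu$. Let $A_\mu$ be the affine map of the first five coordinates that performs the stack operations of move $\mu$, translates the state accordingly, and multiplies $y_5$ by $B^{d}$, where $d$ is the change in total stack length. If $\mu$ takes $\mathsf c$ to $\mathsf c'$, then $A_\mu$ maps $Z_{\mathsf c}$ onto $Z_{\mathsf c'}$. The map $A_\mu$ is rational and has determinant one. By Gaussian elimination, it is a product of affine shears in the first five coordinates.

Distinct views occupy disjoint compact boxes in $(y_1,\dots,y_4)$. Using products of the cutoff $\kappa$, we can therefore construct $C^3$ piecewise polynomial functions $\mathrm{out}$ and $\mathrm{in}$ of these four coordinates whose values on $Z_{\mathsf c}$ are the numbers of the moves leaving and entering $\mathsf c$. Likewise, let $\chi_\mu(y_6)$ equal $1$ on $[\mu,\mu+\frac12]$ and $0$ on $[\mu',\mu'+\frac12]$ for every other integer $\mu'$.

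Define $T$ as the following composition of shears.

1. Add $\mathrm{out}$ to $y_6$.
2. For each $\mu$ in turn, apply the shears of $A_\mu$ with their increments multiplied by $\chi_\mu(y_6)$.
3. Subtract $\mathrm{in}$ from $y_6$.

Then $T$ is a bijection of $\mathbb R^6$. On $Z_{\mathsf c}$ it applies $A_\mu$ for the move $\mu$ leaving $\mathsf c$, and it restores $y_6$. Consequently $T^n$ maps $Z_{\mathsf c_0}$ onto $Z_{\mathsf c_n}$. On $Z_{\mathsf c_0}$ it acts by an increasing affine map in each coordinate, and it multiplies $y_5$ by $B^{l_n}$.

**The reward.** Let $\beta\ge0$ be a $C^3$ piecewise polynomial function of the five coordinates other than $y_5$. Choose it to vanish outside $Z_{\mathsf c_0}$ and to be positive in its interior. Put
$$
r(y)=y_5^4\,\beta(y),\qquad\mathcal B=[0,2J]^6 .
$$

Suppose $\mathcal M$ halts, so that $\mathsf c_n=\mathsf c_0$ for some $n\ge1$. An increasing affine bijection of a compact interval is the identity, and $l_n=0$. Hence $T^n$ is the identity on $Z_{\mathsf c_0}$. Take an interior point of $Z_{\mathsf c_0}$ with $y_5=B^{-\max_il_i}$. Its orbit is periodic, stays in $\mathcal B$, and starts where $r>0$. This is the hypothesis of (iii).

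Suppose instead that $\mathcal M$ runs forever. Define
$$
U=\sum_{n\ge1}r\circ T^{-n}.
$$
The $n$th term vanishes outside $Z_{\mathsf c_n}$. On all of $\mathbb R^6$ it therefore equals $B^{-4l_n}y_5^4$ times $\beta$ composed with a coordinatewise affine map whose slopes are at most $B^{l_n}$. Its partial derivatives of orders $0,1,2$ are bounded by
$$
C_0\,B^{-2l_n}(1+|y|^4),
$$
for an integer $C_0$ computable from $\beta$ alone. Since $l_n\ge n$ and $\sum_{n\ge1}B^{-2n}<1$, the series converges in $C^2$ on compact sets and obeys the bound in (ii). Shifting the index gives $U\circ T-U=r$. ∎

### A.5 Proof of Theorem 5

Apply Proposition 3 to the data of Lemma 4, and call the resulting statistic $\Gamma=\Gamma_{\mathcal M}$. This proves all the claims about local and global elicitability.

For the complexity, suppose $\Gamma$ is a function of an elicitable, identifiable statistic $\widehat\Gamma$ with $j\le9$ coordinates. Let $p$ be an interior point of the 13-dimensional simplex $\Delta$. By (4), the level set of $\Gamma$ through $p$ is the intersection of $\Delta$ with an affine subspace of dimension 4. The level set of $\widehat\Gamma$ through $p$ is contained in it, and is the intersection of $\Delta$ with an affine subspace of dimension at least $13-j$. Since $p$ is interior, it follows that $j=9$ and that the two level sets coincide.

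Thus $\operatorname{elic}(\Gamma)\ge9$ in all cases. If $\mathcal M$ runs forever, equality holds with $\widehat\Gamma=\Gamma$.

Conversely, if $\operatorname{elic}(\Gamma)=9$, the reports of $\Gamma$ and $\widehat\Gamma$ correspond bijectively on the interior of $\Delta$. Relabeling the loss for $\widehat\Gamma$ then elicits $\Gamma$ there. When $\mathcal M$ halts, this contradicts Proposition 3(iii), so $\operatorname{elic}(\Gamma)\ge10$. ∎
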